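# Pursuit and Evasion in Three-Dimensional Polyhedra is Highly Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the game in which two points move with speed at most 1 inside a polyhedron in $\mathbb R^3$ with rational vertices, and Pursuer wins once their Euclidean distance is at most a given $\epsilon>0$. We construct a single polyhedron in which the winner cannot be computed from the rational initial positions. When the polyhedron is part of the input, deciding whether Evader wins is $\Sigma^1_1$-hard. We also give a polyhedron in which Evader wins but has no computable, and even no hyperarithmetical, winning strategy, deterministic or not. In the last two results Pursuer may react instantly, while Evader commits to her motion for successive periods of time, as Man does in Besicovitch's solution of the Lion and Man problem.

## 1 Introduction

### 1.1 Background

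In a differential game two players steer a dynamical system towards conflicting goals [7]. The most basic dynamics is simple motion with equal speeds,
$$|\dot p(t)|\le 1,\qquad |\dot e(t)|\le 1 .$$
Here Pursuer $p$ and Evader $e$ are confined to a set $S\subseteq\mathbb R^n$, and Pursuer tries to achieve $|p(t)-e(t)|\le\epsilon$. We denote this game by $\Gamma(S,\epsilon)$. For a disk and $\epsilon=0$ it is Rado's Lion and Man problem, in which Man escapes by an argument of Besicovitch (see [9]). For $\epsilon>0$ Pursuer wins in compact convex sets, and more generally in compact CAT(0) domains [2]. Once $S$ has obstacles, either player can be the winner. One would like to compute, from a description of $S$, who wins and how.

Ibragimov, Khoussainov and Pauly [6] began the computability-theoretic study of these games. They proved that in computable compact convex sets Pursuer wins with trajectories computable from Evader's continuous control. They also showed that Man has a computable non-deterministic winning strategy in the disk, where no continuous deterministic strategy wins [4, Theorem 7]. Their undecidability theorem codes a Turing machine into a control function that is prescribed to a player. It therefore does not apply when the players move freely and the input is a finite geometric object.

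For games of the latter kind, the strongest lower bound we know is due to Reif and Tate [14]. They proved EXPTIME-hardness for a three-dimensional game in which a polyhedral evader must reach a goal among polyhedral obstacles. Abel et al. [1] obtained NP-hardness and PSPACE-hardness results for related escape games.

Undecidability is known when discrete control is built into the model, as in robot games [12] and Minkowski games [8]. Hybrid automata have $\Sigma^1_1$-complete problems [10], and hybrid games need fixed point iterations through all computable ordinals [13]. Ray tracing is undecidable [15], but there the laws of optics force the motion. In $\Gamma(S,\epsilon)$ a player can stop, turn round or drift sideways at any moment.

We borrow three ideas. Canny and Reif [5] stored data in the transverse position of shortest paths among polyhedral obstacles. Miller [10] used irrational constants to simulate counters in timed automata. Letting the opponent challenge the simulation of a counter machine is standard in counter games, and our version is close to that of Niskanen, Potapov and Reichert [12].

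### 1.2 Contributions

We show that neither the winner of $\Gamma(S,\epsilon)$ nor a winning strategy can be computed when $S\subset\mathbb R^3$ is a connected solid polyhedron with rational vertices.

**1.** In Section 5 we give one polyhedron $S$ and one integer $\epsilon$ for which the halting problem reduces to finding the winner from rational initial positions (Theorem 15). The winner always has a piecewise-blind strategy here, so the result does not depend on whether instant reactions are allowed.

**2.** In Section 6 we prove that the set of instances won by Evader is $\Sigma^1_1$-hard (Theorem 18). In particular, it is not definable in first-order arithmetic. Here and in the next result Pursuer may react instantly and Evader uses piecewise-blind strategies. These are the kinds of strategies constructed for the two players in [6].

**3.** We give an instance that Evader wins although she has no hyperarithmetical winning strategy (Theorem 19). So non-determinism, which makes Besicovitch's strategy computable, does not suffice in general. Neither do exact comparisons of reals or an oracle for the halting problem.

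Our polyhedra are long circuits with parallel lanes at different heights. The players race round the circuit, and a player who wastes time loses. The heights of players who waste no time evolve by the rules of a discrete game on a circle (Section 2). These rules are implemented by shortest paths (Section 3), and the heights are compared at the sharpest corner of the circuit (Section 4). Finally, a pair of simultaneous races lets Evader choose an arbitrary real number and forces Pursuer to copy it (Section 6).

### 1.3 Games and strategies

**Definition 1.** A *polyhedron* is a finite union of three-dimensional convex polytopes in $\mathbb R^3$ with rational vertices, such that the interior of the union is connected.

A *trajectory* is a 1-Lipschitz map $[0,\infty)\to S$ that starts at the player's initial position. *Capture* occurs at time $t$ if $|p(t)-e(t)|\le\epsilon$, where the distance is Euclidean.

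**Definition 2.** A *strategy* maps the opponent's trajectories to one's own, so that the output on $[0,t]$ depends only on the input on $[0,t]$. It is *piecewise-blind* if the player observes the positions only at decision times $0=t_0<t_1<\cdots$, which tend to infinity in every play. At time $t_i$ the player uses the history so far to select a *move*, consisting of $t_{i+1}$ and a constant velocity for $[t_i,t_{i+1}]$. A *non-deterministic* piecewise-blind strategy permits a non-empty set of moves.

**Definition 3.** *Pursuer wins* if he has a strategy that captures every trajectory of Evader. *Evader wins* if she has a piecewise-blind strategy, possibly non-deterministic, all of whose plays avoid capture against every trajectory of Pursuer.

A piecewise-blind strategy can be played against any strategy, one period at a time. Hence the players cannot both win.

We use standard notions from computable analysis [18] and computability theory [16].

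**Definition 4.** A non-deterministic piecewise-blind strategy is *weakly hyperarithmetical* if, after each finite history consisting of hyperarithmetical reals, it permits some move consisting of hyperarithmetical reals.

This includes the computable non-deterministic strategies of [6], even if they are given equality tests on reals and a hyperarithmetical oracle.

We need two results of Kleene on subtrees of $\omega^{<\omega}$ [16, Chapter 16].

- **(K1)** For every $\Sigma^1_1$ set $A\subseteq\omega$ there is a uniformly computable sequence of trees $\mathcal T_n$ such that $n\in A$ if and only if $\mathcal T_n$ has an infinite path.
- **(K2)** Some computable tree has an infinite path but no hyperarithmetical infinite path.

## 2 Games played on a circle

Let $\mathbb T=\mathbb R/\mathbb Z$. Let $\tau,\beta,\alpha_1,\alpha_2,\dots$ be the square roots of the primes congruent to 1 modulo 4. Together with 1 they are linearly independent over $\mathbb Q$ [3]. Let $F$ be the rational span of these numbers and 1.

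### 2.1 Programs that read a real number

A *program* with $r$ counters has finitely many states, including an initial state $q_0$ and a final state $q_f$. Each state $q$ carries a set $Z(q)\subseteq\{1,\dots,r\}$. There are finitely many transitions $(q,I,d,q')$, where $d\in\mathbb Z^r$ and $I$ is $\mathbb T$ or a closed arc with rational endpoints, possibly a point.

A configuration $(q,n)$ with $n\in\mathbb Z^r$ is *honest* if all $n_j\ge0$, and $n_j=0$ for $j\in Z(q)$. Write $n\cdot\alpha=\sum_j n_j\alpha_j$. On input $x\in\mathbb T$, the transition $(q,I,d,q')$ leads from $(q,n)$ to $(q',n+d)$ provided that $x+n\cdot\alpha\in I$. The program *accepts* $x$ if it can get from $(q_0,0)$ to $(q_f,0)$ through honest configurations. Otherwise it *rejects* $x$.

The sets $Z(q)$ provide zero tests, so programs can simulate Minsky's counter machines [11]. Put $\Omega=\{-i\alpha_1: i\in\omega\}\subset\mathbb T$.

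**Lemma 5.** *From an effectively open set $U\subseteq\mathbb T$ we can compute a program that accepts exactly the points of $U\cup\Omega$.*

*Proof.* Let $I=[0,1/4]$, and for $i,j\in\omega$ let
$$A_{i,j}=\{x: x+i\alpha_1\in I\ \text{ and }\ x+i\alpha_1+j\alpha_2\in I\}.$$
By effective compactness of $\mathbb T$, the set of pairs $(i,j)$ with $A_{i,j}\subseteq U$ is computably enumerable.

These sets $A_{i,j}$ cover $U$. Indeed, let $x\in U$ and let $\gamma>0$ be small. Choose $i$ with $x+i\alpha_1\in(0,\gamma)$, and then $j$ with $x+i\alpha_1+j\alpha_2\in(1/4-\gamma,1/4)$. Then $x\in A_{i,j}\subseteq(x-\gamma,x+\gamma)\subseteq U$.

The program first raises counter 1 to an arbitrary value $i$. It then has two options. The first is to check that $x+i\alpha_1=0$. The second is to check that $x+i\alpha_1\in I$, raise counter 2 to an arbitrary value $j$, check that $x+i\alpha_1+j\alpha_2\in I$, and run a counter machine that halts exactly when $A_{i,j}\subseteq U$. After completing either option it empties the counters and enters $q_f$. ∎

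The countable set $\Omega$ lets us pass from the compact circle to infinitely branching trees.

**Lemma 6.** *From a computable tree $\mathcal T\subseteq\omega^{<\omega}$ we can compute a program that rejects some point if and only if $\mathcal T$ has an infinite path. Every rejected point computes such a path.*

*Proof.* We define open arcs $J_\sigma$, for $\sigma\in\omega^{<\omega}$, with endpoints in $\Omega$. Start with $J_\emptyset=(0,1)$. Given $J_\sigma$, choose an increasing $\mathbb Z$-indexed sequence in $\Omega\cap J_\sigma$ that converges to the two endpoints. We require that it contains the point $-|\sigma|\alpha_1$ if this point lies in $J_\sigma$. List the open arcs between consecutive terms as $J_{\sigma0},J_{\sigma1},\dots$. This is effective because $\Omega$ is dense and its order is decidable. Apply Lemma 5 to $U=\bigcup_{\sigma\notin\mathcal T}J_\sigma$.

A point $x\notin\Omega$ lies in exactly one arc on each level. These arcs determine a sequence $f\in\omega^\omega$ computable from $x$, and $x\notin U$ if and only if $f$ is a path through $\mathcal T$.

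Conversely, let $f$ be a path. The closure of each arc lies in its parent, so the arcs along $f$ have a common point. This point is outside $\Omega$, since no arc on level $i+1$ contains $-i\alpha_1$. Hence it is rejected. ∎

### 2.2 The circle game

Fix a program. In the *circle game* each player has a state and a *register* in $\mathbb T$. A *rule* $(q,I,\theta,q')$ lets a player in state $q$ with register in $I$ add $\theta$ to the register and enter $q'$. If $I=\mathbb T$ we write $q\xrightarrow{\theta}q'$.

Evader has three states, with the rules
$$\mathit{wait}\xrightarrow{0}\mathit{wait},\qquad \mathit{wait}\xrightarrow{\tau}\mathit{check},\qquad \mathit{check}\xrightarrow{\tau}\mathit{check},\qquad \mathit{side}\xrightarrow{0}\mathit{side}.$$
Pursuer has the states of the program, a state $V_Z$ for each $Z\subseteq\{1,\dots,r\}$, and the *partners* $\mathit{wait}^*,\mathit{check}^*,\mathit{side}^*$ of Evader's states. His rules are the following.

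- **(R1)** The rule $(q,I,d\cdot\alpha,q')$ for each transition $(q,I,d,q')$, and $q_f\xrightarrow{0}\mathit{wait}^*$.
- **(R2)** The rules $q\xrightarrow{\tau}V_{Z(q)}$ for program states $q$, the rules $V_Z\xrightarrow{\tau-\alpha_j}V_Z$ for $j\notin Z$, and the rules $V_Z\xrightarrow{\tau}\mathit{check}^*$.
- **(R3)** The rules $q\xrightarrow{\beta}\mathit{wait}^*$ and $q\xrightarrow{\beta}\mathit{check}^*$ for each of his states $q\ne\mathit{side}^*$, and $\mathit{side}^*\xrightarrow{\beta}\mathit{side}^*$.
- **(R4)** The rule $\mathit{side}^*\xrightarrow{0}\mathit{side}^*$.

In each round Evader applies a rule, and then Pursuer does. The round ends in a *match* if Pursuer's state is the partner of Evader's and their registers are equal.

We call $\mathit{side}$ and $\mathit{side}^*$ the *side* states, and all others *main* states. No rule connects the two kinds. The side states and (R3) will matter only in the continuous game.

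**Lemma 7.** *Let the players start in states $\mathit{wait}$ and $q_0$, both with register $x$. If the program accepts $x$, then Pursuer can force a match. Otherwise Evader can avoid a match forever.*

*Proof.* Suppose that $x$ is accepted. While Evader waits, Pursuer follows an accepting run and then enters $\mathit{wait}^*$, which gives a match. Suppose instead that she enters $\mathit{check}$ when his configuration is $(q,n)$. He enters $V_{Z(q)}$, after which the registers differ by $n\cdot\alpha$. Since $(q,n)$ is honest, he can reduce $n$ to 0 and enter $\mathit{check}^*$. This again gives a match.

Suppose that $x$ is rejected. After any round, Pursuer's register minus Evader's equals
$$n\cdot\alpha+(a-a')\tau+m\beta .$$
Here $n\in\mathbb Z^r$ is the vector he has accumulated, $a$ and $m$ count his uses of (R2) and (R3), and $a'$ counts her additions of $\tau$. By linear independence, a match requires $n=0$, $a=a'$ and $m=0$.

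Evader waits until Pursuer is in a program state with a dishonest configuration, and then enters $\mathit{check}$. A match while she is waiting would exhibit an honest accepting run, which does not exist. Suppose that a match occurs after she has challenged $(q,n)$. Pursuer had not used (R2) before the challenge. So $a=a'$ means that he used (R2) in every round from the challenge on. He therefore reduced $n$ to 0 by decrementing only counters outside $Z(q)$. Thus $(q,n)$ was honest, a contradiction. ∎

## 3 Switches

We now implement rules by shortest paths. We use coordinates $(u,v,z)$ and call $z$ the *height*.

**Definition 8.** A *switch* of width $w$ is a polyhedron $K\subset\{0\le u\le w\}$ whose *entry* $K\cap\{u=0\}$ and *exit* $K\cap\{u=w\}$ are rectangles given by $0\le v\le1$ and an interval of heights. A *crossing* is a path in $K$ from the entry to the exit.

The switch *realises* a relation $\rho\subseteq\mathbb R^2$ with *delay* $\lambda$ if two conditions hold. Every crossing has length at least $w+\lambda$. The pairs of endpoints of crossings of length $w+\lambda$ are exactly the pairs $(0,0,z),(w,0,z')$ with $(z,z')\in\rho$. We call these crossings *perfect*.

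The basic switch is a slab with a V-shaped fold. Take positive rationals $a,b$, a rational unit vector $(c,s)$ with $c>0$, and a non-degenerate rational interval $I$. Put
$$\xi=cu+sz-\xi_0,\qquad f(\xi)=-(b+1)\max\{0,\,1-|\xi|/a\}.$$
Choose rationals $\xi_0$ and $w$ so that, for $z\in I$, we have $\xi<-a$ when $u=0$ and $\xi>a$ when $u=w$. The *groove* with these parameters is
$$\{(u,v,z): 0\le u\le w,\ z\in I,\ f(\xi)\le v\le f(\xi)+1\}.$$
Let $\mu=\mu(a,b)=2\sqrt{a^2+b^2}-2a$.

**Lemma 9.** *The groove realises $\{(z,z-s\mu): z,\ z-s\mu\in I\}$ with delay $c\mu$.*

*Proof.* Let $\xi'=-su+cz$, so that $(\xi,\xi',v)$ are orthonormal coordinates. A crossing passes, in this order, a point with $\xi=-a$ and $v\ge0$, a point with $\xi=0$ and $v\le-b$, and a point with $\xi=a$ and $v\ge0$.

Write $\Delta$ for increments along the crossing. Its projection to the $(\xi,v)$-plane has length at least $\Delta\xi+\mu$. Equality holds only for the broken line that has $v=0$ for $|\xi|\ge a$ and has its middle vertex at $(0,-b)$. The length of the crossing is therefore at least
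$$\sqrt{(\Delta\xi+\mu)^2+(\Delta\xi')^2}=\sqrt{(w+c\mu)^2+(\Delta z+s\mu)^2}\ \ge\ w+c\mu .$$
If it equals $w+c\mu$, then $\Delta z=-s\mu$ and both endpoints have $v=0$.

Conversely, start at $(0,0,z)$, follow the broken line with speed $c$, and let $\xi'$ change at rate $-s$. This motion has unit speed and increasing $u$. The height is constant while $|\xi|\ge a$, and changes monotonically by $-s\mu$ in between. So if $z$ and $z-s\mu$ lie in $I$, we obtain a crossing of length $w+c\mu$. ∎

**Lemma 10.** *Let $\rho$ be the union of the relations*
$$\rho_j=\{(z,z+\theta_j): z\in I_j,\ z+\theta_j\in J_j\},\qquad j=1,\dots,m,$$
*where $\theta_j\in F$ and $I_j,J_j$ are compact rational intervals, possibly points. We can compute a switch that realises $\rho$. Its entry and exit can be given the heights $[-Y,Y]$ for any sufficiently large integer $Y$.*

*Proof.* Placing switches end to end composes their relations and adds their delays. This is because a crossing of the chain contains non-overlapping crossings of its members.

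Let $\mathcal M$ be the set of finite sums of numbers $\mu(a,b)$. It is closed under multiplication by positive rationals. It contains $\mu(3,4)=4$. Every prime congruent to 1 modulo 4 is a sum of two squares, so $F\subseteq\mathcal M-\mathcal M$. Since $\mu(a,b)=n\,\mu(a/n,b/n)$, we need only use grooves with $b\le1$. These lie in $\{-2\le v\le1\}$.

**Step 1.** We realise $\rho_j$. A chain of grooves with $(c,s)=(3/5,\pm4/5)$ and heights $[-Y,Y]$ gives the translation by $\theta_j$. Before and after it we place *filters*, that is, grooves with $s=0$ and heights $I_j$ and $J_j$ respectively. A one-point interval is obtained from two filters. On both sides of each filter we put a groove with $s=0$ and heights $[-Y,Y]$, so that the interior is connected. The resulting chain realises $\rho_j$ with a delay $\lambda_j\in\mathcal M$.

**Step 2.** We equalise the delays. Put $\lambda'_j=\lambda_j+\mu(1,4j)$. Append to chain $j$ grooves with $s=0$ and total delay $\sum_{i\ne j}\lambda_i'$. Widen the last grooves so that all chains have the same width $w$.

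**Step 3.** We join the chains in parallel. Move chain $j$ by the isometry $(u,v,z)\mapsto(u+1,-4j-v,z)$. The images are pairwise disjoint. For each $j$, add the convex hull of the entry of chain $j$ and $\{0\}\times[0,1]\times[-Y,Y]$. Add also the convex hull of its exit and $\{w+2\}\times[0,1]\times[-Y,Y]$.

A crossing of the union contains a crossing of some chain $j$. The part before this leads from $\{u=0,\ v\ge0\}$ to $\{u=1,\ v\le-4j\}$, so it has length at least $\sqrt{1+16j^2}$. Equality holds exactly for a segment of constant height from $v=0$ to $v=-4j$. The same applies to the part after the chain. The total length is thus at least $w+2+\sum_i\lambda'_i$, and it equals this number exactly for perfect crossings of the chains extended by such segments. ∎

## 4 The arena

Fix a program and its circle game. We construct a polyhedron $S$ and a radius $\epsilon$, effectively in the program.

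### 4.1 Construction

**Heights.** The arena consists mostly of *lanes*. Each lane has an interval of heights and is labelled by a state. For a player in a lane, the label is the player's state, and the height modulo 1 is the player's register.

Number Pursuer's states $1,\dots,N$ and put $h=4N$. His $i$-th state $q$ gets the interval $H_q=[4i-1,4i+2]$. If $q$ is the partner of Evader's state $q'$, put $H_{q'}=[4i-h,\,4i+1-h]$. All these intervals are at least 1 apart, and $H_{q'}+h$ is the middle third of $H_q$. There are three groups of lanes.

1. The *first stretch* has, for each state $q$ of either player, a lane with heights $H_q$ and label $q$.
2. The *second stretch* has, for each state $q$, a lane with heights $H_q+h$ and label $q$.
3. There are four *entry lanes*. With $h_E=8N+3$ and $h_P=8N+11$, their heights are $h_E+[0,1]$, $h_E+[6,7]$, $h_P+[0,5]$ and $h_P+[6,7]$. Their labels are $\mathit{wait}$, $\mathit{side}$, $q_0$ and $\mathit{side}^*$ respectively.

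**Two switches.** The *lift* leads from the first stretch to the second. It is a tall groove with $(c,s)=(3/5,-4/5)$ and $\mu=5N$. It adds $h$ to the height and has delay $3N$.

The *move switch* leads from the second stretch and the entry lanes to the first stretch. It realises the set of pairs $(z,z')$ such that $z$ is a height of an incoming lane with some label $q$, the height $z'$ lies in some $H_{q'}$, and a rule leads from $(q,z\bmod1)$ to $(q',z'\bmod1)$. It exists by Lemma 10. We make both switches tall enough to meet all their lanes.

Choose a rational $\eta\in(0,1]$ with the following property. If a crossing of either switch exceeds the perfect length by less than $\eta$, then its endpoints are at distance less than $1/2$ from those of a perfect crossing.

We can compute such an $\eta$. In a union of $m$ convex polytopes, every path can be replaced by one with the same endpoints, no greater length and at most $m$ segments. So $\eta$ exists by compactness. For the same reason the property is a first-order statement about the ordered field of reals, and these are decidable [17].

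**The circuit.** Nothing so far depends on the large integer $k$ that we now choose. We write $O(1)$ for quantities with a bound that is computable from the switches and independent of $k$. We take $k$ large compared with these bounds, and such that $2k\eta$ exceeds the square of the difference of any two heights used. Put
$$\epsilon=6k,\qquad G=10k+3N,\qquad D=100k,\qquad R=100D .$$

Let $Q$ be the convex pentagon in the horizontal plane with vertices
$$(0,0),\quad(4R,3R),\quad(8R,3R),\quad(8R,-3R),\quad(4R,-3R).$$
This order defines the *forward* direction. We call $(0,0)$ the *tip*. All other angles of $Q$ are at least $90^\circ$. The *collar* is the closed region between $\partial Q$ and the pentagon obtained by moving each side outwards by 1. Along a side we use coordinates $u$ (forward), $v$ (outward) and $z$. The *wall* is $\partial Q\times\mathbb R$, given by $v=0$.

Place the lift on the first side, starting at distance $k/4$ from the tip. Place the move switch on the third side, starting at its midpoint. The switches cut the collar into two pieces. The first stretch is the product of the piece containing the tip with $\bigcup_q H_q$. The second stretch is the product of the other piece with $\bigcup_q(H_q+h)$.

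**The halls.** Let $e_0$ be the point of the wall at height $h_E$ and distance $4D$ before the move switch. Let $p_0$ be the point of the wall at height $h_P$ and distance $4D+G$ before it. The *relative position* of a player is the pair $(u,z)$ measured from $e_0$ or $p_0$ respectively. We add the following sets, given in relative coordinates, each with thickness $0\le v\le1$.

| | Hall | Main entry lane | Side entry lane |
|---|---|---|---|
| Evader | $([0,2D]\times[0,4])\cup([2D,3D]\times[2,7])$ | $[2D,4D]\times[0,1]$ | $[3D,4D]\times[6,7]$ |
| Pursuer | $[0,3D]\times[0,7]$ | $[3D,4D+G]\times[0,5]$ | $[3D,4D+G]\times[6,7]$ |

The cross-sections $u=3D$ of a player's entry lanes are that player's *main gate* and *side gate*.

Let $S$ be the union of the stretches, switches, halls and entry lanes. The sides of $Q$ have rational unit directions, so all vertices are rational. The pieces are joined along rectangles, so the interior is connected. Thus $S$ is a polyhedron, and both players may move anywhere in it.

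### 4.2 Phase and lag

Let $L$ be the perimeter $24R$ of $Q$ plus the delays of the two switches. We define the *phase* $\Phi:S\to\mathbb R/L\mathbb Z$.

For a point outside the switches, its *base point* is the point of $Q$ nearest to its horizontal projection. Its phase is the forward arc length from the tip to the base point, plus the delays of the switches passed on the way.

For a point inside a switch of width $w$ and delay $\lambda$, the base point is the point of the side with the same $u$. Its phase is that of the entry plus $\min\{d,w+\lambda\}$, where $d$ is its distance from the entry along paths in the switch.

The function $\Phi$ is continuous. Since projection onto a convex set is 1-Lipschitz, $\Phi$ is 1-Lipschitz along trajectories. The *loss* of a trajectory over a period of time is the length of the period minus the increase of $\Phi$. Loss is non-negative and additive. A trajectory with zero loss is *tight*.

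**Lemma 11.**

*(a) A tight trajectory has constant height outside the switches. It passes a switch by a perfect crossing and then follows the wall. So the lift preserves its state and register, and the move switch changes them by a rule.*

*(b) A player on the wall in a lane can continue along a tight polygonal path. At the move switch the player can apply any available rule, and leave at any height of the new lane that represents the new register.*

*(c) Suppose that a trajectory starts in a lane and loses less than $\eta$. Then its state changes only at forward crossings of the move switch, and the old and new states are connected by a rule.*

*Proof.* Parts (a) and (b) follow from the definitions of $\Phi$ and of the switches.

For (c), changing lanes by turning back in a switch or a hall means visiting two points of equal phase whose heights differ by at least 1. This loses at least 1, and so does crossing a switch backwards. By the choice of $\eta$, each forward crossing has endpoints less than $1/2$ away from those of a perfect one. As lanes are at least 1 apart, the lift preserves the label and the move switch changes it according to a rule. ∎

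All our games start with $\Phi(e)-\Phi(p)=G$. The *lag* $\delta(t)$ is Evader's loss minus Pursuer's loss over $[0,t]$. Thus $\Phi(e)-\Phi(p)=G-\delta$ at all times. We write $z_p,z_e$ for the heights of $p,e$.

**Lemma 12.** *Let $p,e\in S$ satisfy $\Phi(e)-\Phi(p)=G-\delta$.*

*(a) Suppose that $-L/2\le\delta\le1$ and $|p-e|\le\epsilon$. Then $p$ and $e$ lie along the two sides at the tip, with $p$ in the first stretch and $e$ in the second. Moreover, $\delta\ge0$ and $(z_p-z_e)^2\le8k\delta$.*

*(b) If $\delta=9k/2$, then $|p-e|\le\epsilon$.*

*(c) Suppose that $0\le\delta\le9k/2$ and that $p$ is on the wall at distance $5k$ before the tip. Then $e$ is in the second stretch. If $e$ is also on the wall, then*
$$|p-e|^2\le\epsilon^2-2k\delta+(z_p-z_e)^2 .$$

*Proof.* Every point is within $O(1)$ of its base point. The forward arc from the base point of $p$ to that of $e$ has length $10k-\delta+O(1)$. This gives (b).

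Two points of $\partial Q$, at distance $a_1$ before the tip and $a_2$ after it, have squared distance
$$\tfrac9{25}(a_1+a_2)^2+\tfrac{16}{25}(a_1-a_2)^2. \tag{1}$$
In (c) we have $a_1=5k$ and $a_2=5k-\delta\ge k/2$, so $e$ is beyond the lift. Expression (1) becomes $\epsilon^2-\frac{36}5k\delta+\delta^2$, which is at most $\epsilon^2-2k\delta$.

In (a) the base points are at most $6k+O(1)$ apart. So they lie on equal or adjacent sides, and are joined by an arc of length less than $12k$. This is the forward arc, because the other arc is longer than $11R$. If the arc did not contain the tip, its chord would be at least $10k/\sqrt2-O(1)>7k$. So it contains the tip, and (1) gives $a_1,a_2=5k+O(\sqrt k)$.

Hence $p$ is in the first stretch, $e$ is in the second, and $a_1+a_2=10k-\delta$ exactly. Projection onto $Q$ does not increase horizontal distances, so
$$36k^2\ \ge\ |p-e|^2\ \ge\ \tfrac9{25}(10k-\delta)^2+(z_p-z_e)^2 .$$
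This yields $\delta\ge0$ and $(z_p-z_e)^2\le\frac{36}5k\delta$. ∎

## 5 Undecidability in a fixed polyhedron

### 5.1 Evader's strategy

We say that Evader *runs* when she follows a tight polygonal path with decision times at most 1 apart. While she runs, $\delta$ does not increase.

She needs one precaution, so as not to meet Pursuer from behind. Suppose that she observes $\delta\le-L/4$ for the first time. Then at least $L/8$ time units have passed, and she is long past the entry lanes. Each of her states has an invertible loop rule, so she is on a tight path that is infinite in both directions. She stays on this path from then on. At each decision time she goes backwards at full speed if $\delta\le-L/4$, and forwards otherwise.

This keeps $\delta$ within 2 of $-L/4$, so by Lemma 12(a) she is never captured afterwards. We leave the precaution implicit below.

**Proposition 13.** *Let the program reject $x\in[0,1)$. Suppose that both players have relative position $(u,x)$, with $0\le u\le3D$, and that Evader is on the wall. Then Evader wins.*

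*Proof.* Evader runs through her main entry lane. Suppose that she arrives at the move switch with $\delta=0$. Then Pursuer has been tight as well, and is at distance $G$ behind her along the side. By Lemma 11(a) they have played some complete rounds of the circle game from $(\mathit{wait},x)$ and $(q_0,x)$. She applies the rule prescribed by Lemma 7. If she arrives with $\delta<0$, she applies her loop rule.

Suppose that capture occurs. Since $\delta\le0$, Lemma 12(a) gives $\delta=0$ and $z_p=z_e$, with Pursuer in the first stretch and Evader just beyond the lift. Both have been tight and have completed the same number of rounds. Equality of the heights means that their states are partners and their registers are equal. This is a match, contradicting Lemma 7. ∎

### 5.2 Pursuer's strategy

Pursuer must also beat an Evader who gives up a little time in order to disturb her register. This is the purpose of (R3). These rules can never produce a match in the circle game, but they bring the registers arbitrarily close.

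**Proposition 14.** *Suppose that at time $t_1$ Pursuer is on the wall at one of his gates. Suppose that Evader started in her hall or at a gate, and has not been at a gate before $t_1$. Then Pursuer can continue with a piecewise-blind strategy that captures her in each of the following cases.*

*(i) She reaches no gate before time $t_1+1$.*

*(ii) She first reaches a gate after time $t_1$, and it is of the same kind (main or side) as his.*

*(iii) At time $t_1$ she is at her gate of the same kind as his, with the same register $x$. In addition, the gates are side gates or the program accepts $x$.*

*Proof.* Pursuer follows a tight path. Whenever he arrives at the move switch he observes Evader and acts as follows.

- If (iii) held and $\delta=0$, he plays for a match. He uses Lemma 7 in the main states and (R4) in the side state.
- Otherwise he applies a rule from (R3). If possible, he takes the one leading to the partner of Evader's present state.

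Among the heights of the new lane that represent his new register, he takes one nearest to $z_e+h$.

Assume that capture never occurs. By Lemma 12(b) and continuity, $\delta<9k/2$ at all times. From $t_1$ on, $\delta$ is non-negative and non-decreasing, so it has a limit $\delta_\infty$. In particular, whenever Pursuer arrives at the move switch, Evader has already passed it and is in the first stretch.

Let $s_n$ be the successive times at which Pursuer is at distance $5k$ before the tip. Put $\zeta_n=z_p(s_n)-z_e(s_n)$.

**Step 1.** Suppose that $\delta_\infty=0$. This excludes (i) and (ii), so (iii) holds and Evader is tight from $t_1$ on. The players play the circle game, and Pursuer obtains a match. At the next time $s_n$ both are on the wall and $\zeta_n=0$. Lemma 12(c) gives capture.

**Step 2.** Suppose from now on that $\delta_\infty>0$. Evader's total loss is finite. By the Arzelà–Ascoli theorem and continuity of $\Phi$, every subsequence of the shifted trajectories $e(s_n+\cdot)$ has a further subsequence converging locally uniformly to a tight path defined on all of $\mathbb R$.

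By Lemma 11(a), Evader's distance from the wall at time $s_n$ therefore tends to 0. So Lemma 12(c) gives capture as soon as we show that
$$\liminf_n\ \zeta_n^2<2k\delta_\infty. \tag{2}$$
If $\delta_\infty\ge\eta$, then (2) holds by the choice of $k$. This covers case (i), in which $\delta_\infty\ge1$.

**Step 3.** Suppose that $0<\delta_\infty<\eta$. Then the players used gates of the same kind. By Lemma 11(c), Evader's state is eventually constant, and is of the same kind as Pursuer's. From some round on, Pursuer is in its partner state and adds $\beta$ in every round.

Let $\theta\in\{0,\tau\}$ be the shift in the loop rule of Evader's final state. The convergence in Step 2 shows that the change of her register between $s_n$ and $s_{n+1}$ tends to $\theta$. Hence $\zeta_{n+1}-\zeta_n\to\beta-\theta$ in $\mathbb T$.

As $\beta-\theta$ is irrational, for each $\gamma>0$ there is an $m$ such that its first $m$ multiples are $\gamma$-dense in $\mathbb T$. For all large $n$, one of $\zeta_{n+1},\dots,\zeta_{n+m}$ is then within $2\gamma$ of an integer.

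Finally, the partner lane extends by 1 on both sides of Evader's lifted lane. So Pursuer's chosen height is within $1/2$ of the value $z_e+h$ that he observed. Again by the convergence in Step 2, this value differs from $z_e(s_n)$ by $o(1)$. Thus $|\zeta_n|\le1/2+o(1)$, and for small $\gamma$ the integer above must be 0. So $\liminf|\zeta_n|=0$, which proves (2). ∎

**Theorem 15.** *There are a polyhedron $S\subset\mathbb R^3$, an integer $\epsilon>0$ and a computable sequence of rational initial positions with the following property. Pursuer wins $\Gamma(S,\epsilon)$ from the $n$-th position if the $n$-th Turing machine halts, and Evader wins otherwise. In both cases the winner has a piecewise-blind winning strategy.*

*Proof.* Let $U$ be the union of the arcs $(2^{-n-1},2^{-n})$ over all $n$ such that the $n$-th machine halts. Let $S$ be the arena of the program given by Lemma 5. The rational $x_n=3\cdot2^{-n-2}$ is not in $\Omega$, so it is accepted exactly when the $n$-th machine halts. Start both players on the wall at relative position $(3D,x_n)$. Now apply Proposition 13 and Proposition 14(iii). ∎

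## 6 Beyond the hyperarithmetical hierarchy

### 6.1 Choosing a real number

We now start the players at $p_0$ and $e_0$. Evader would like to climb to a height that the program rejects. Climbing costs time, which is fatal unless Pursuer climbs too. The side gates force him to do so.

**Proposition 16.** *If the program rejects some point, then Evader wins from $(p_0,e_0)$.*

*Proof.* Let $x\in[0,1)$ be rejected. Evader goes at full speed along the wall, straight to the relative position $a=(D,x)$. There she observes Pursuer's relative position $y=(u,z)$, which satisfies $|y|\le|a|$.

If $u<D$, then $\delta<0$. She runs through her main entry lane, and is safe by Lemma 12(a). If $y=a$, she wins by Proposition 13.

In the remaining case $u\ge D$ and $y\ne a$. She goes straight to the point $g=(3D,6)$ of her side gate, and runs from there. The segment from $a$ to $g$ lies in her hall, since its height at $u=2D$ is $3+x/2$. Her total loss is at most
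$$\frac1{2D}+\frac{36}{4D}<\frac{10}D<\eta .$$

We show that she wins the race to the side gates. From $u^2+z^2\le D^2+x^2$ we get $z<x$ and
$$u-D\le\frac{x^2-z^2}{2D}\le\frac{x-z}D .$$
Therefore
$$|y-g|^2-|a-g|^2\ \ge\ 2(y-a)\cdot(a-g)\ =\ 2(x-z)(6-x)-4D(u-D)\ \ge\ 6(x-z)\ >\ 0 .$$
The nearest point to $y$ of Pursuer's side gate is $g$. So if he ever reaches this gate, his loss by then exceeds her total loss. From then on $\delta<0$, and she is safe.

Suppose that he captures her without having reached it. By Lemma 12(a) we have $0\le\delta\le10/D$, so his loss is less than $\eta$. He went through his main gate, so by Lemma 11(c) he is in one of his main states. Her state is $\mathit{side}$, and therefore $|z_p-z_e|\ge1$. But Lemma 12(a) gives $(z_p-z_e)^2\le80k/D<1$, a contradiction. ∎

**Proposition 17.** *From $(p_0,e_0)$, Pursuer has a strategy with the following property. If Evader is never captured, then both players reach their main gates at the same time and with the same register, and the program rejects this register.*

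*Proof.* Let $(u_P,z_P)$ and $(u_E,z_E)$ be the relative positions. Pursuer stays on the wall and moves according to
$$z_P(t)=\max_{0\le s\le t}z_E(s),\qquad \dot u_P=\sqrt{1-\dot z_P^2}. \tag{3}$$
He does so until the first time $t'$ at which $u_P=3D$ or $z_P=5$. Since $\dot u_P\ge1-\dot z_P$, we have $t'\le3D+5$.

At almost every time, either $\dot z_P=\dot z_E$ or $\dot z_P=0$. Hence $\dot u_P\ge\dot u_E$, and equality forces $\dot z_P=\dot z_E$. So $u_E\le u_P$ on $[0,t']$, and $u_E(t')=u_P(t')$ implies $z_E(t')=z_P(t')$.

**Case 1: $u_P(t')=3D$.** Pursuer is at his main gate. He applies Proposition 14 with $t_1=t'$. Since $z_E(t_1)\le5$, Evader cannot reach her side gate before $t_1+1$. By (i) and (ii), she is captured unless she is at her main gate at time $t_1$. In that event their registers are equal, and by (iii) she is captured unless this register is rejected.

**Case 2: $u_P(t')<3D$.** Both players have relative height 5, and $2D\le u_E\le u_P$. Pursuer goes straight to $g=(3D,6)$ at full speed. He arrives at a time $t_1\le t'+D+1$, and applies Proposition 14.

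Evader cannot reach her side gate before $t_1$. If she is there at time $t_1$, she is at $g$ and has the same register as Pursuer. To reach her main gate she must descend by at least 4 and then travel at least $D$, so she cannot arrive there before $t_1+3$. Thus one of (i), (ii) and (iii) holds, and she is captured. ∎

**Theorem 18.** *Let $A\subseteq\omega$ be a $\Sigma^1_1$ set. From $n$ we can compute a polyhedron $S\subset\mathbb R^3$, an integer $\epsilon>0$ and rational initial positions such that, in the sense of Definition 3, Evader wins $\Gamma(S,\epsilon)$ if $n\in A$ and Pursuer wins if $n\notin A$. Hence deciding whether Evader wins is $\Sigma^1_1$-hard, and deciding whether Pursuer wins is $\Pi^1_1$-hard.*

*Proof.* Take the tree $\mathcal T_n$ from (K1), its program from Lemma 6, and the arena of this program with initial positions $p_0,e_0$. If $n\in A$, then some point is rejected, and Evader wins by Proposition 16. Otherwise every point is accepted, and Pursuer wins by Proposition 17. ∎

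**Theorem 19.** *There are a polyhedron $S\subset\mathbb R^3$, an integer $\epsilon>0$ and rational initial positions from which Evader has a piecewise-blind winning strategy in $\Gamma(S,\epsilon)$, but no weakly hyperarithmetical one. In particular, she has no computable non-deterministic piecewise-blind winning strategy.*

*Proof.* Use the same construction with the tree from (K2). Evader wins by Proposition 16.

Suppose that she has a weakly hyperarithmetical winning strategy. Play it against the strategy of Proposition 17, selecting a hyperarithmetical move whenever one is permitted. She makes finitely many decisions up to time $t'$.

Against her polygonal path, the positions given by (3) and the time $t'$ are obtained from her moves by finitely many field operations, square roots and comparisons. By induction, all observations and moves up to time $t'$ are hyperarithmetical. Hence so is $x=z_E(t')$.

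Evader wins this play, so by Proposition 17 and its proof the program rejects $x$. By Lemma 6, $x$ computes an infinite path through the tree. This contradicts (K2). ∎

### 6.2 Can the plane be decidable?

Our construction uses the third dimension in an essential way. A shortest path in space can bend round an edge and keep its height. A shortest path in a polygon bends only at vertices, where its transverse position is lost.

**Question.** *Is the winner of $\Gamma(S,\epsilon)$ decidable when $S$ is a rational polygon with holes?*

Our arguments also rest on exact ties, and on the convention that distance exactly $\epsilon$ counts as capture. They do not settle the variants with the condition $|p-e|<\epsilon$, with distance measured inside $S$, or with a goal for Evader as in [14]. Nor do they address approximation of the distance that Evader can maintain. Finally, Theorem 18 is only a lower bound. Evader's moves may depend discontinuously on real observations, and we do not know whether the set of instances she wins is itself $\Sigma^1_1$.
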